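\documentclass[aps,prb,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Ergodicity of Haar-random Floquet circuits at large finite local dimension\\ in two or more spatial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Haar-random Floquet circuit of Chan, De Luca and Chalker, placed on the infinite lattice $\ZZ^d$ with $d\geq2$, is ergodic at every fixed local dimension $q\geq q_0(d)$. The nearest-neighbour gates are independent and are not conditioned in any way, so a sample contains arbitrarily large regions of arbitrarily weak coupling. With probability one, connected infinite-temperature correlations of local observables decay at least as fast as a stretched exponential, and there is no non-trivial quasi-local conserved operator. Any initial state chosen independently of the gates almost surely relaxes, on every finite region, to the maximally mixed state. The ensemble-averaged modulus of the single-site autocorrelation function lies between two power laws. For the same $d$ and $q$, we also show that Haar gates of zero density exclude localisation. If they fill a semi-infinite tube of logarithmically growing width, correlations decay throughout the lattice for almost every choice of the other gates, however weakly these couple the sites. The proofs rest on a Peierls expansion for operator histories that converges uniformly in time. The one-dimensional case remains open.
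\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A periodically driven lattice system with generic local interactions is expected to act as its own heat bath. Correlations should decay, and every finite region should approach infinite temperature. With static disorder the alternative is many-body localisation, in which quasi-local conserved operators retain a memory of the initial state. A calculation restricted to bounded times does not by itself decide between the two, because localisation might set in on a longer scale.

Chan, De Luca and Chalker~\cite{CDC} introduced a minimal setting for this question. It is a chain of $q$-state sites with an independent Haar-random gate on each bond, the same gates being applied in every period. They evaluated spectral and dynamical observables for $q\to\infty$ at fixed time and system size, and found the behaviour expected of an ergodic phase. They also proposed extending the model to higher dimensions and using it to study ergodicity in disordered systems. Two difficulties stand between their solution and the existence of such a phase at fixed $q$. The number of diagrams grows factorially with time. In addition, an infinite sample contains arbitrarily large regions in which all gates are close to the identity. Weak links of this kind~\cite{NRH} are invisible at $q=\infty$.

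Later work has approached the problem from several sides. The large-$q$ analysis of spectral statistics has been extended to hypercubic lattices~\cite{LG}, and simulations indicate that the Haar chain of qubits is delocalised~\cite{Sunderhauf}. Correlations can be computed at all times in dual-unitary circuits~\cite{BKP}, and thermalisation of large classes of states has been proved for translation-invariant Clifford dynamics~\cite{KR}. There are also general criteria that deduce thermalisation from properties of operator dynamics~\cite{Vikram,Yang}, which must then be verified for a given model. The closest rigorous result on static disorder that we know is that of Farshi \emph{et al.}~\cite{Farshi}. They use percolation to show that, in a two-dimensional random Floquet Clifford circuit, a given single-site Pauli operator spreads at light speed with positive probability. That argument concerns the edge of the light cone, where each gate is met only once. Ergodicity requires control of the part of an operator that stays behind and meets the same gates indefinitely often.

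In this paper we prove that the ergodic phase exists for the Haar ensemble on $\ZZ^d$, for every $d\geq2$ and every sufficiently large finite $q$. We obtain almost sure decay of correlations, absence of quasi-local conserved operators, and local thermalisation of any initial state that is independent of the gates. The first two conclusions survive, without a rate, when only a zero-density set of gates is Haar-random and the others satisfy a non-degeneracy condition that holds for almost every choice.

The method compares the infinite unitary system with a system in which some distant sites absorb operators. Its starting point is the familiar picture of a correlator as a sum over operator histories~\cite{NRVZ}, in which backflow from large operators is expected to be small~\cite{vKPR}. We show that an excursion to a distance $k$ and back has an amplitude exponentially small in $k$, with a bound independent of its duration. The bound is a sum over contours, with a random factor for each of a set of well-separated contour sites, so weak links enter only through an average. A second estimate shows that an absorbing site eventually empties any finite region, however weakly coupled.

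Section~\ref{results} defines the model and states the results. Section~\ref{method} presents the two estimates, and Sec.~\ref{derive} derives the results from them. Section~\ref{sum} discusses what remains open. The estimates themselves are proved in the appendices.

\section{Model, observables and results}\label{results}

Each site of $\ZZ^d$ carries the Hilbert space $\mathbb{C}^q$. We write $|x|=\max_i|x_i|$ and $\Lambda_r=\{x:|x|\leq r\}$. Assign the bond $\{x,x+\mathbf{e}_i\}$ to the class $(i,\,x_i \bmod 2)$. There are $n=2d$ classes, and each site belongs to one bond of each class. Fix any ordering of the classes. Each bond $e$ carries a gate $U_e\in U(q^2)$, and the Floquet operator is
\begin{equation}
W=W_n\cdots W_1,\qquad W_j=\bigotimes_{e\text{ in class }j}U_e .
\end{equation}
In the \emph{Haar ensemble} the $U_e$ are independent and Haar distributed, and $\langle\cdots\rangle$ denotes the average over them. For $d=1$ this is the model of Ref.~\onlinecite{CDC}. The evolution $O(t)=(W^\dagger)^tOW^t$ of a local operator is well defined on the infinite lattice, since the radius of its support grows by at most two per period.

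Let $\tr$ be the normalised trace. Let $\cH$ be the completion of the local operators for the inner product $(X,Y)=\tr X^\dagger Y$, with norm $\|X\|_2$. It contains every quasi-local operator. A gate acts on $\cH$ by the unitary map $\cU_eX=U_e^\dagger XU_e$. We call the action of one class of gates a \emph{step}. The steps $\cW_s$, $s\in\ZZ$, are numbered in the order in which they act on operators, and $\cW_{s+n}=\cW_s$. With $\cW(s',s)=\cW_{s'}\cdots\cW_{s+1}$ we have $O(t)=\cW(nt,0)O$.

Let $P_v$ be the orthogonal projection of $\cH$ onto operators that act as the identity at $v$, and let $Q_v=1-P_v$. We call $v$ \emph{vacant} in $X$ if $Q_vX=0$. For a bond $e=\{u,v\}$ put $P_e=P_uP_v$. Then
\begin{equation}\label{unital}
\cU_eP_e=P_e\,\cU_e=P_e .
\end{equation}
The size of an operator is measured by $\cN=\sum_vQ_v$, and we use throughout the constant
\begin{equation}
\kappa=\sqrt{q/(q^2-1)}<1 .
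\end{equation}

All results below assume $d\geq2$ and $q\geq q_0(d)$, where the finite threshold $q_0(d)$ is fixed in Sec.~\ref{absorb}.

\subsection{Local relaxation}

For a traceless operator $O$ at the origin with $\|O\|_2=1$, write $G(t)=(O,O(t))$ for the autocorrelation function.

\begin{theorem}\label{relax}
Let $d\geq2$ and $q\geq q_0(d)$. There are $a,b>0$, depending on $d$ and $q$, for which the Haar ensemble has the following properties.

(i) With probability one, for every $m$ there is a finite $C$, depending on $m$ and on the gates, such that
\begin{equation}\label{main}
\|\kappa^{\cN}O(t)\|_2\leq C\exp(-t^b)\,\|O\|_2
\end{equation}
for all $t\geq0$ and all traceless $O$ supported in $\Lambda_m$.

(ii) There are constants $c_1,c_2>0$, depending on $d$ and $q$, such that for all $t\geq1$
\begin{equation}\label{griffiths}
c_1\,t^{-2dq^4}\leq\langle|G(t)|\rangle\leq c_2\,t^{-a}.
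\end{equation}

(iii) $\langle\,\sup_{t\geq1}|G(t)|\,\rangle\to0$ as $q\to\infty$, uniformly in $O$.
\end{theorem}

Equation~\eqref{main} shows that all but a vanishing part of $O(t)$ has size at least of order $t^b$. If $O'$ acts on $k$ sites, placed anywhere, it gives
\begin{equation}\label{corr}
|(O',O(t))|\leq C\kappa^{-k}\exp(-t^b)\,\|O'\|_2\|O\|_2 .
\end{equation}
Part (ii) shows that rare samples dominate the average at long times. Part (iii) shows that the large-$q$ form $\delta_{t,0}$ of the autocorrelation function, found for the chain at fixed $t$ in Ref.~\onlinecite{CDC}, holds uniformly in time when $d\geq2$.

\subsection{Spectral properties}

\begin{corollary}\label{spectral}
Let $d\geq2$ and $q\geq q_0(d)$. In the Haar ensemble the following hold with probability one.

(i) The map $X\mapsto X(1)$ has purely absolutely continuous spectrum on the traceless part of $\cH$, and every traceless local operator has a smooth spectral density. In particular, the only $X\in\cH$ with $X(1)$ proportional to $X$ are the multiples of the identity.

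(ii) Let $\{|\alpha\rangle\}$ be any orthonormal eigenbasis of the Floquet operator formed from the gates inside $\Lambda_L$. For each traceless local $O$, the mean of $|\langle\alpha|O|\alpha\rangle|^2$ over $\alpha$ is $O(1/L)$ as $L\to\infty$.
\end{corollary}

Part (i) excludes even a single local integral of motion, whatever the decay of its tails.

\subsection{Thermalisation and entanglement}

Let $\omega$ be any initial state of the infinite lattice, pure or mixed and with arbitrary correlations. Write $\rho_m(t)$ for the reduced density matrix of $\Lambda_m$ at time $t$, and $N_m=q^{|\Lambda_m|}$.

\begin{theorem}\label{thermal}
Let $d\geq2$ and $q\geq q_0(d)$, and fix $\omega$ independently of the gates. With probability one in the Haar ensemble, for every $m$ there is a finite $C$ such that
\begin{equation}
\|\rho_m(t)-\openone/N_m\|_1^2\leq N_m\Tr\rho_m(t)^2-1\leq C\exp(-t^b)\qquad\text{for all }t\geq0 .
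\end{equation}
\end{theorem}

No time average is taken. The von Neumann and R\'enyi entropies of $\Lambda_m$ therefore converge to their maximum value $|\Lambda_m|\log q$.

\subsection{Haar gates of zero density}\label{dilutesec}

The last result allows nearly arbitrary gates on most of the lattice. To state it we introduce the quantity that controls all our estimates.

Fix a site $u$ and an interval $I$ of $k$ consecutive steps, where $1\leq k\leq n$. During these steps $u$ is coupled in turn, through bonds $e_1,\dots,e_k$, to distinct neighbours $w_1,\dots,w_k$. We call these gates the \emph{star} of $u$ in $I$, and put
\begin{equation}\label{eps}
\cS_{u,I}=\cU_{e_k}\cdots\cU_{e_1},\qquad P_{u,I}=P_uP_{w_1}\cdots P_{w_k},\qquad
\epsilon_u=\max_I\|P_u\cS_{u,I}P_u-P_{u,I}\| .
\end{equation}
Thus $\epsilon_u\in[0,1]$ is the largest amplitude with which a non-trivial operator can pass through a star whose centre is vacant before and after. It depends only on the $n$ gates at $u$. We call a circuit \emph{non-degenerate} if $\epsilon_u<1$ for every $u$. No uniformity in $u$ is required.

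Let $\Sigma$ be a set of sites with $|y|\geq3$ that contains the half-line $\{i\mathbf{e}_1:i\geq3\}$. Define
\begin{equation}
\Sigma^+=\{x:\ |x-y|\leq\log|y|\ \text{ for some }y\in\Sigma\}.
\end{equation}

\begin{theorem}\label{dilute}
Let $d\geq2$ and $q\geq q_0(d)$, and let the gates on bonds meeting $\Sigma^+$ be independent and Haar distributed. With probability one, the following hold for every choice of the remaining gates that makes the circuit non-degenerate.

(i) $(X,Y(t))\to0$ as $t\to\infty$ for all traceless $X,Y\in\cH$. In particular, the only conserved operators in $\cH$ are the multiples of the identity.

(ii) If $\Sigma$ also contains the surface $\{|y|=r\}$ for infinitely many $r$, then $\|\kappa^{\cN}O(t)\|_2\to0$ for every traceless local $O$. The expectation value of $O(t)$ in a product of independent Haar-random site states then tends to zero in mean square.
\end{theorem}

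The set $\Sigma^+$ has density zero if $\Sigma$ is the half-line, and also if the surfaces with $r=4,8,16,\dots$ are added. By Lemma~\ref{haar} below, the circuit is almost surely non-degenerate whenever the remaining gates are drawn independently from laws that have densities with respect to Haar measure. These laws may be concentrated arbitrarily close to products of random on-site unitaries, which is the regime in which localisation would be sought.

\section{Sums over operator histories}\label{method}

We now state the estimates behind these results and explain why they hold. Their proofs are in Appendices~\ref{apphaar}--\ref{appvac}.

\subsection{Stars}

The Haar average is needed only for a single star, where the number of diagrams is bounded.

\begin{lemma}\label{haar}
For independent Haar gates, $\langle\epsilon_u\rangle\leq C_d\,q^{-1/(2d+1)}$. If $\langle\epsilon_u\rangle<1$, there is $\theta\in(0,1]$, depending on $d$ and $q$, such that $\langle(1-\epsilon_u)^{-\theta}\rangle<\infty$. In that case the gates with $\epsilon_u=1$ form a Haar-null set.
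\end{lemma}

The gates of a star are interleaved in time with other gates. They can nevertheless be treated as one block.

\begin{lemma}\label{reorder}
Let $I$ be an interval of at most $n$ steps, and let $S$ be a finite set of sites that are congruent modulo $3\ZZ^d$. The ordered product of the gates in $I$ can be rearranged as
\begin{equation}
\cV_+\Big(\bigotimes_{u\in S}\cS_{u,I}\Big)\cV_- ,
\end{equation}
where $\cV_\pm$ are products of gates on bonds that do not meet $S$. The same rearrangement is valid if gates are replaced by other maps acting on the same bonds.
\end{lemma}

\subsection{Absorbing sites}\label{absorb}

For a set $A$ of sites, define $\cW^A_s$ and $\cW^A(s',s)$ by replacing $\cU_e$ with $P_e$ on every bond that meets $A$. We call the sites of $A$ \emph{absorbing}. This evolution preserves tracelessness and keeps the sites of $A$ vacant. By \eqref{unital}, $\cW^A_s$ is an orthogonal projection followed by $\cW_s$. Hence it is a contraction, and
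\begin{equation}\label{loss}
\|(\cW_s-\cW^A_s)X\|_2^2=\|X\|_2^2-\|\cW_s^AX\|_2^2 .
\end{equation}
We also define
\begin{equation}
\Pi_m=\prod_{v\notin\Lambda_m}P_v,\qquad \cD_m=\prod_{v\notin\Lambda_m}(P_v+\kappa Q_v).
\end{equation}
Here $\Pi_m$ projects onto operators supported in $\Lambda_m$. Note that $\cD_m\Pi_m=\Pi_m$ and $\|\kappa^{\cN}X\|_2\leq\|\cD_mX\|_2$.

Our central estimate bounds the effect of making one more site absorbing.

\begin{proposition}\label{peierls}
Let $d\geq2$. For each site $y$ and integer $k\geq1$ there is a number $\Xi(y,k)\geq0$, which depends on the gates only through the $\epsilon_u$ with $|u-y|<k$, with the following properties.

(i) Suppose that $k\leq|y|-m$, and that $A$ contains an infinite connected set which is adjacent to $y$ and disjoint from $\Lambda_m$. Then, for any gates and all $s<s'$,
\begin{equation}\label{onesite}
\big\|\cD_m\big[\cW^{A}(s',s)-\cW^{A\cup\{y\}}(s',s)\big]\Pi_m\big\|\leq\Xi(y,k).
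\end{equation}

(ii) If $q$ is large and the gates at the sites $|u-y|<k$ are independent and Haar distributed, then $\langle\Xi(y,k)\rangle\leq\eta^k$, where $\eta=\eta(d,q)\to0$ as $q\to\infty$.
\end{proposition}

The difference in \eqref{onesite} is a sum over histories that reach $y$. For $d\geq2$ the region visited by such a history has a connected boundary through $y$ with at least $k$ sites. Each boundary site $u$ has a bond that is never used, so $u$ is vacant once per period. Between these moments its star acts as a projection plus a term of norm at most $\epsilon_u$ on the orthogonal subspace. The second term can be multiplied by a complex number of modulus $1/\epsilon_u$, in every period, and the evolution remains a contraction. Cauchy's estimate then bounds the sum over all times of visit to $u$ by a multiple of $\epsilon_u$. Visits still in progress at the final time are paid for by the factor $\kappa$ in $\cD_m$.

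We fix $q_0(d)$ so that, for all $q\geq q_0(d)$, part (ii) holds with
\begin{equation}\label{q0}
\eta\leq\exp[-(d+1)]\qquad\text{and}\qquad\langle\epsilon_u\rangle<1 .
\end{equation}

\subsection{Propagation of vacancy}

If $\epsilon_v<1$, an operator cannot occupy the neighbours of $v$ for long without also occupying $v$. Iterating along a path gives the following unique continuation estimate. It needs no smallness assumption.

\begin{proposition}\label{vacancy}
Let $\gamma=(v_0,\dots,v_k)$ be a nearest-neighbour path with all $\epsilon_{v_i}<1$. Let $(\psi_s)_{s\in\ZZ}$ be any sequence in $\cH$ with $Q_{v_0}\psi_s=0$ for all $s$. Then
\begin{equation}\label{poincare}
\sum_s\|Q_{v_k}\psi_s\|_2^2\leq K(\gamma)\sum_s\|\psi_s-\cW_s\psi_{s-1}\|_2^2,
\qquad K(\gamma)=\prod_{i=0}^k\Big(\frac{3n}{1-\epsilon_{v_i}}\Big)^2 .
\end{equation}
\end{proposition}

\section{Derivation of results}\label{derive}

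\subsection{Comparison with an absorbing box}

Write $Z_r=\cW^A$ for $A=\ZZ^d\setminus\Lambda_r$, and $Z_\infty=\cW$. Let $m\leq r\leq R<\infty$. We pass from $Z_R$ to $Z_r$ by making the sites of $\Lambda_R\setminus\Lambda_r$ absorbing one at a time, in order of decreasing $|y|$. Proposition~\ref{peierls} applies at each stage and gives
\begin{equation}\label{compare}
\big\|\cD_m[Z_R(s',s)-Z_r(s',s)]\Pi_m\big\|\leq\Delta(m,r):=\sum_{|y|>r}\Xi(y,|y|-m)
\end{equation}
for all $s<s'$. This also holds for $R=\infty$, because absorbing sites outside the light cone have no effect. In the Haar ensemble
\begin{equation}\label{meandelta}
\langle\Delta(m,r)\rangle\leq C_d\,(r+1)^{d-1}\eta^{\,r+1-m}.
\end{equation}
Local dynamics in the infinite system is thus approximated by that of a finite open system, with an error that does not grow in time.

\subsection{Lifetime in the box}

Used directly, Proposition~\ref{vacancy} bounds the lifetime of an operator under $Z_R$ by an exponential in $R$. We improve this to a power of $R$. The time spent by the outer edge of an operator at radius $m$ is controlled by return amplitudes to that radius. By \eqref{compare}, these hardly change if the absorbing boundary is moved to within a distance of order $\log R$. The duality used below is a discrete form of one from Kato's theory of smooth operators~\cite{Kato}.

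\begin{lemma}\label{lifetime}
Let $d\geq2$ and $q\geq q_0(d)$. There are an integer $z\geq1$ and a constant $C$, depending on $d$ and $q$, with the following property. For each $R\geq2$, with probability at least $1-CR^{-2}$ in the Haar ensemble, $Z_R(nR^z,0)$ has norm at most $1/2$ on the traceless operators supported in $\Lambda_R$.
\end{lemma}

\begin{proof}
Let $F_m=\Pi_m-\Pi_{m-1}$, where $\Pi_{-1}$ projects onto the identity operator. Then $F_m\leq\sum_{|v|=m}Q_v$. For $m\leq r$ put $K(m,r)=\sum_{|v|=m}K(\gamma_v)$, where $\gamma_v$ is a shortest straight path from the complement of $\Lambda_r$ to $v$. Each such path has $r-m+2$ sites.

Take $f_0,\dots,f_T$ in the range of $F_m$, put $f_s=0$ for other $s$, and write $\|f\|^2=\sum_s\|f_s\|_2^2$. Define
\begin{equation}
\cT_r(f)=\|f\|^2+2\operatorname{Re}\sum_{s<s'}\big(f_{s'},Z_r(s',s)f_s\big).
\end{equation}
Let $\psi_s=Z_r(s,s-1)\psi_{s-1}+f_s$, with $\psi_s=0$ for $s<0$, and let $g_s=[\cW_s-Z_r(s,s-1)]\psi_{s-1}$. Expanding $\|\psi_s\|_2^2$, using \eqref{loss} and summing over $s$, we find
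\begin{equation}\label{energy}
\cT_r(f)=\|\psi_{s'}\|_2^2+\sum_{s\leq s'}\|g_s\|_2^2\qquad\text{for every }s'\geq T .
\end{equation}
Each $\psi_s$ is supported in $\Lambda_r$, and $\psi_s-\cW_s\psi_{s-1}=f_s-g_s$. Put $J=\cT_r(f)+\|f\|^2$. Proposition~\ref{vacancy} and \eqref{energy} give $\sum_s\|F_m\psi_s\|_2^2\leq2K(m,r)J$. On the other hand
\begin{equation}
J=2\operatorname{Re}\sum_s(f_s,F_m\psi_s)\leq2\|f\|\sqrt{2K(m,r)J}.
\end{equation}
Hence $\cT_r(f)\leq J\leq8K(m,r)\|f\|^2$.

Now let $\ell=\lceil2\log R\rceil$ and, for $0\leq m\leq R$, let $r_m=\min(m+\ell,R)$. Put $K_m=K(m,r_m)$. Put $\Delta_m=\Delta(m,m+\ell)$ if $m+\ell<R$, and $\Delta_m=0$ otherwise. By \eqref{compare}, $|\cT_R(f)-\cT_{r_m}(f)|\leq T\Delta_m\|f\|^2$. Equation~\eqref{energy} for the box $\Lambda_R$ therefore gives
\begin{equation}
\Big\|\sum_{s=0}^TZ_R(T,s)f_s\Big\|_2^2\leq\cT_R(f)\leq(8K_m+T\Delta_m)\|f\|^2 .
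\end{equation}
Passing to the adjoint, for every $X\in\cH$,
\begin{equation}\label{dual}
\sum_{s=0}^T\|F_mZ_R(T,s)^\dagger X\|_2^2\leq(8K_m+T\Delta_m)\|X\|_2^2 .
\end{equation}
The sum $\sum_{m=0}^RF_m$ projects onto the traceless operators in $\Lambda_R$, and it commutes with $Z_R$. Also $\|Z_R(T,s)^\dagger X\|_2\geq\|Z_R(T,0)^\dagger X\|_2$. Summing \eqref{dual} over $m$, we obtain on this subspace
\begin{equation}\label{gap}
\|Z_R(T,0)\|^2\leq\frac{8}{T}\sum_{m=0}^RK_m+\sum_{m=0}^R\Delta_m .
\end{equation}

By \eqref{q0} and \eqref{meandelta}, $\langle\sum_m\Delta_m\rangle\leq CR^{-2}$. The first sum in \eqref{gap} contains $(2R+1)^d$ paths of at most $\ell+2$ sites each. Along a path, the $\epsilon_v$ at even positions are independent, as are those at odd positions. The Cauchy--Schwarz inequality and Lemma~\ref{haar} give $\langle K(\gamma_v)^{\theta/4}\rangle\leq C^{\ell+2}$. Since $x^{\theta/4}$ is subadditive, $\langle(\sum_mK_m)^{\theta/4}\rangle$ is bounded by a power of $R$. By Markov's inequality, for $z$ large enough we have $\sum_mK_m\leq R^z/64$ and $\sum_m\Delta_m\leq1/8$ with probability at least $1-CR^{-2}$. Taking $T=nR^z$ in \eqref{gap} completes the proof.
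\end{proof}

\subsection{Relaxation of local observables}

\begin{proof}[Proof of Theorem~\ref{relax}]
Let $O$ be traceless and supported in $\Lambda_m$, with $\|O\|_2=1$. For large $t$ put $R=\lfloor t^{1/(z+1)}\rfloor$, so that $t\geq R\cdot R^z$. On the event of Lemma~\ref{lifetime}, periodicity in time and \eqref{compare} give
\begin{equation}\label{twoterms}
\|\cD_mO(t)\|_2\leq\Delta(m,R)+\|Z_R(nt,0)O\|_2\leq\Delta(m,R)+2^{-R}.
\end{equation}
By the Borel--Cantelli lemma, almost surely this event occurs for all large $R$. By \eqref{meandelta} and the same lemma, almost surely $\Delta(m,R)\leq2^{-R}$ for each $m$ and all large $R$. This proves (i) for any $0<b<1/(z+1)$.

For the upper bound in (ii), take $m=0$ and use $|G(t)|\leq\|\cD_0O(t)\|_2\leq1$. Averaging \eqref{twoterms}, and adding the probability of the exceptional event, gives $\langle|G(t)|\rangle\leq CR^{-2}$. So we may take $a=2/(z+1)$.

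For the lower bound, suppose that all $n$ gates at the origin lie within $1/(4nt)$ of the identity in operator norm. Since $U(q^2)$ has real dimension $q^4$, this has probability at least $c\,t^{-nq^4}$. Then $\|\cW_sO-O\|_2\leq1/(2nt)$ for every $s$. By unitarity $\|O(t)-O\|_2\leq1/2$, and so $|G(t)|\geq1/2$.

Finally, $Z_0$ annihilates a traceless operator at the origin in one step. Hence $\sup_{t\geq1}|G(t)|\leq\Delta(0,0)$, whose average is at most $C_d\eta$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{spectral}]
For traceless local $O$, the Fourier coefficients $(O,O(t))$ of its spectral measure decay faster than any power, by \eqref{corr}. The measure therefore has a smooth density. Such operators are dense in the traceless part of $\cH$, and the absolutely continuous subspace is closed. This proves (i).

For (ii), let $O$ be supported in $\Lambda_m$ and put $T=\lfloor(L-m)/2\rfloor$. For $0\leq t<T$ the finite and infinite circuits evolve $O$ identically. The average $\bar O=T^{-1}\sum_{t=0}^{T-1}O(t)$ has the same diagonal matrix elements as $O$. Their mean square is thus at most $\|\bar O\|_2^2\leq T^{-1}\sum_{t\in\ZZ}|(O,O(t))|$, and the last sum is finite.
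\end{proof}

\subsection{Thermalisation}

We use a known relation between operator size and fluctuations over initial states~\cite{Qi}, in a form that allows arbitrary correlations. Let $V=\bigotimes_vV_v$ be a product of independent Haar unitaries on the sites, with average $\mathbb{E}_V$, and put $\omega^V(X)=\omega(VXV^\dagger)$. For every state $\omega$ and every local $X$,
\begin{equation}\label{twirl}
\mathbb{E}_V|\omega^V(X)|^2\leq\|\kappa^{\cN}X\|_2^2 .
\end{equation}
To see this, write $X=\sum_SX_S$, where $X_S=\prod_{v\in S}Q_v\prod_{v\notin S}P_v\,X$. The ranges of these projections are inequivalent irreducible representations of the group of on-site unitaries, of dimensions $(q^2-1)^{|S|}$. On the one labelled by $S$, the functional $\omega$ has norm at most $q^{|S|/2}$. Schur orthogonality bounds the left side of \eqref{twirl} by $\sum_Sq^{|S|}(q^2-1)^{-|S|}\|X_S\|_2^2$, which equals the right side.

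\begin{proof}[Proof of Theorem~\ref{thermal}]
The first inequality is the Cauchy--Schwarz inequality. Let $\{O_i\}$ be any orthonormal basis of the traceless operators in $\Lambda_m$. Then
\begin{equation}
\chi_t(\omega):=N_m\Tr\rho_m(t)^2-1=\sum_i|\omega(O_i(t))|^2 .
\end{equation}
The Haar ensemble is invariant under conjugation of each $U_{\{u,v\}}$ by $V_u\otimes V_v$. This changes $O_i(t)$ into $V\,[(V^\dagger O_iV)(t)]\,V^\dagger$, and $\{V^\dagger O_iV\}$ is again an orthonormal basis. Hence the sequence $(\chi_t(\omega))_{t\geq0}$ has the same law as $(\chi_t(\omega^V))_{t\geq0}$, with $V$ independent of the gates. By \eqref{main} and \eqref{twirl}, $\mathbb{E}_V\sum_t\exp(t^b)\chi_t(\omega^V)$ is finite for almost all gates. It follows that $\sum_t\exp(t^b)\chi_t(\omega)$ is almost surely finite, which gives the second inequality.
\end{proof}

\subsection{Haar gates of zero density}

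\begin{proof}[Proof of Theorem~\ref{dilute}]
For $y\in\Sigma$ put $k_y=\lfloor\log|y|\rfloor$. Then $\Xi(y,k_y)$ depends only on gates meeting $\Sigma^+$, and by \eqref{q0} its average is at most $C_d|y|^{-(d+1)}$. So, with probability one,
\begin{equation}\label{tail}
\tau(r):=\sum_{y\in\Sigma,\ |y|\geq r}\Xi(y,k_y)\longrightarrow0\qquad\text{as }r\to\infty .
\end{equation}
Fix gates for which this holds, and complete them to a non-degenerate circuit in any way. Let $O$ be traceless and supported in $\Lambda_m$, with $\|O\|_2=1$. Take $r\geq3$ so large that $k_y\leq|y|-m$ whenever $|y|\geq r$.

For (i), let $A=\{i\mathbf{e}_1:i\geq r\}$. Start with the sites of $A$ beyond the light cone, which have no effect, and make the others absorbing one at a time from the outside inwards. With $\psi_s=\cW^A(s,0)O$ for $s\geq0$, Proposition~\ref{peierls} gives
\begin{equation}\label{line}
\|\cD_m[O(t)-\psi_{nt}]\|_2\leq\tau(r)\qquad\text{for all }t\geq0 .
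\end{equation}
Put $\psi_s=0$ for $s<0$. By \eqref{loss}, $\sum_s\|\psi_s-\cW_s\psi_{s-1}\|_2^2\leq2$. Proposition~\ref{vacancy}, applied to a path from $A$ to $v$, shows that $\|Q_v\psi_s\|_2\to0$ for every site $v$. Since $\psi_s$ is traceless,
\begin{equation}\label{empty}
\|\Pi_R\psi_s\|_2^2\leq\sum_{v\in\Lambda_R}\|Q_v\psi_s\|_2^2\longrightarrow0\qquad\text{for every fixed }R .
\end{equation}
For $O'$ supported in $\Lambda_m$ we conclude that $\limsup_t|(O',O(t))|\leq\tau(r)\|O'\|_2$. Letting $r\to\infty$ proves (i) for local operators. The general case follows by density and unitarity.

For (ii), choose $r$ so that $\Sigma$ contains the surface $\{|y|=r\}$, and add that surface to $A$. The surface is connected, so its sites can be added in an order in which each is adjacent to the absorbing set already formed. Thus \eqref{line} and \eqref{empty} still hold. Now $\psi_s$ is supported in $\Lambda_r$, so $\|\psi_s\|_2\to0$ and $\limsup_t\|\kappa^{\cN}O(t)\|_2\leq\tau(r)$. Let $r\to\infty$ through the allowed values. The last statement follows from \eqref{twirl} with $\omega$ a pure product state.
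\end{proof}

\section{Summary and outlook}\label{sum}

We have shown that, for $d\geq2$ and large finite $q$, the Haar-random Floquet circuit is almost surely ergodic in infinite volume. Rare regions make the averaged relaxation algebraic, but they support no conserved operator. Large $q$ is used only to make the single-star quantity $\epsilon_u+\kappa$ small on average. Unitarity and the geometry of contours then control all times.

Several questions remain. The first is the chain studied in Ref.~\onlinecite{CDC}. There the boundary of a visited interval has only two sites, so our contour bound does not improve with distance and a new idea is needed. The second concerns constants: our $q_0(d)$ is very large, and the exponents $a$ and $b$ are not optimal. Third, we prove nothing about level statistics, and Corollary~\ref{spectral}(ii) concerns most eigenstates rather than all of them.

Finally, Theorem~\ref{dilute} shows that an infinite ergodic inclusion of zero density prevents localisation at any strength of generic disorder outside it. The avalanche argument~\cite{DRH} predicts the same for a sufficiently large finite inclusion. Our proof does not reach that case, because a contour can enclose a finite inclusion without crossing it.

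\appendix

\section{Ensemble average for a star}\label{apphaar}

We prove Lemma~\ref{haar} by the trace method used for random quantum expanders~\cite{Hastings}. The power counting is a domain wall estimate of the kind used in Ref.~\onlinecite{CDC}.

For a permutation $\pi$, let $|\pi|$ be the least number of transpositions whose product is $\pi$, and let $\dist(\pi,\pi')=|\pi^{-1}\pi'|$. We use the Weingarten formula~\cite{CS}: for Haar $U\in U(N)$ and $N\geq2p$,
\begin{equation}\label{wg}
\Big\langle\prod_{l=1}^{2p}U_{i_lj_l}\overline{U_{i'_lj'_l}}\Big\rangle
=\sum_{\sigma,\tau\in S_{2p}}\mathrm{Wg}(\sigma^{-1}\tau)\prod_l\delta_{i_l,i'_{\sigma(l)}}\delta_{j_l,j'_{\tau(l)}} .
\end{equation}
At fixed $p$ one has $\mathrm{Wg}(\pi)=O(N^{-2p-|\pi|})$ and $\mathrm{Wg}(\mathrm{id})=N^{-2p}[1+O(N^{-2})]$. We take $N=q^2$ and $p=n+1$.

Fix a star with $k\leq n$ gates, and put $V=U_{e_1}\cdots U_{e_k}$. On operators of the sites $w_1,\dots,w_k$, the map $P_u\cS_{u,I}P_u$ acts as
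\begin{equation}
M(X)=q^{-1}\Tr_u[V^\dagger(\openone_u\otimes X)V].
\end{equation}
Both $M$ and $M^\dagger$ fix the identity. Let $M_I$ be the restriction of $M$ to traceless operators. Then $\epsilon_u=\max_I\|M_I\|$ and
\begin{equation}\label{tracebound}
\|M_I\|^{2p}\leq\Tr(M^\dagger M)^p-1 .
\end{equation}

The trace has $2p$ factors, each containing $q^{-1}$, one copy of $V$ and one of $\overline V$. The indices at $u$ are contracted within each factor, that is, by the identity permutation. At every $w_i$ the column indices are contracted by $\alpha=(1\,2)(3\,4)\cdots(2p{-}1\;2p)$ and the row indices by $\beta=(2\,3)(4\,5)\cdots(2p\;1)$.

Apply \eqref{wg} to each gate, with permutations $\sigma_i,\tau_i$ for $U_{e_i}$. The network has $2k$ index lines at the $w_i$ and $k+1$ at $u$. A line joining permutations $\pi$ and $\pi'$ contributes $q^{2p-\dist(\pi,\pi')}$. Each term is therefore $O(q^{2pk-E})$, where $E=E_0+E_1+\dots+E_k$ and the $E_i$ are lengths of paths in $S_{2p}$:
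\begin{equation}
E_0=\text{length of }(\mathrm{id},\sigma_1,\tau_1,\dots,\sigma_k,\tau_k,\mathrm{id}),\qquad
E_i=\text{length of }(\beta,\sigma_i,\tau_i,\alpha)\quad(i\geq1).
\end{equation}
The term in which all $\sigma_i$ and $\tau_i$ are the identity has $E=2pk$ and equals $1+O(q^{-4})$. We claim that every other term has $E\geq2pk+2$.

For such a term $E_0\geq2$. The permutation $\beta\alpha$ has two cycles, formed by the odd and the even labels, so $\dist(\beta,\alpha)=2p-2$. By parity, each $E_i$ with $i\geq1$ is either $2p-2$ or at least $2p$. If all are at least $2p$, the claim holds. Otherwise some $\sigma_i$ lies on a shortest path from $\beta$ to $\alpha$. Along a shortest path from the identity each transposition merges two cycles, so every cycle of $\beta\sigma_i$ lies within a cycle of $\beta\alpha$. Thus $\sigma_i$ exchanges odd and even labels. It has no fixed point, so $|\sigma_i|\geq p$ and $E_0\geq2p$. Then $E\geq k(2p-2)+2p\geq2pk+2$, since $p\geq k+1$.

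The number of terms depends only on $d$, so \eqref{tracebound} gives $\langle\|M_I\|^{2p}\rangle\leq C_dq^{-2}$. There are at most $n^2$ distinct stars at $u$. Jensen's inequality now gives $\langle\epsilon_u\rangle\leq C_dq^{-1/p}$, the first assertion.

For the second, let $\Phi=\prod_I\det(1-M_I^\dagger M_I)$, the product being over the distinct stars. This is a real analytic function on the compact connected manifold $U(q^2)^n$, and $0\leq\Phi\leq1-\epsilon_u^2\leq2(1-\epsilon_u)$. It is positive wherever $\epsilon_u<1$, so it is not identically zero if $\langle\epsilon_u\rangle<1$. By the Weierstrass preparation theorem, near each point and in suitable coordinates, $\Phi$ is a non-vanishing function times a monic polynomial in one coordinate. The modulus of a monic polynomial of degree $h$, raised to a power $-\theta$ with $\theta h<1$, is integrable on bounded intervals uniformly in the other coefficients. By compactness $\langle\Phi^{-\theta}\rangle<\infty$ for some $\theta\in(0,1]$, and the assertion follows. \qed

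\section{Rearrangement of gates}\label{apporder}

We prove Lemma~\ref{reorder}. Call a sequence of gates in $I$ a \emph{chain} if their steps strictly increase and consecutive gates share a site. We claim that no chain begins and ends with gates meeting $S$ and has between them one or more gates, none of which meets $S$.

Suppose there were such a chain, from $\{u,w\}$ to $\{u',w'\}$ with $u,u'\in S$. Its bonds would contain a lattice path $u,w,\dots,w',u'$ that uses each class at most once. This path changes each coordinate by at most two, so $u'=u$. But all bonds crossing the hyperplane between $u$ and $w$ belong to one class. The closed path would cross that hyperplane exactly once, which is impossible.

Among the gates that do not meet $S$, assign to $\cV_-$ those from which a chain leads to a star gate, and assign the others to $\cV_+$. Keep the time order within each group. By the claim, no chain leads from a star gate to a gate of $\cV_-$. By construction, none leads from a gate of $\cV_+$ to a star gate or to a gate of $\cV_-$. Applying first $\cV_-$, then the stars, then $\cV_+$ therefore preserves the order of any two gates that share a site. Stars of distinct sites of $S$ act on disjoint sets of sites. Only the commutation of maps on disjoint sites has been used, which gives the last statement. \qed

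\section{Contour estimate}\label{appcontour}

Here we prove Proposition~\ref{peierls}. Fix $m$ and $s<s'$.

\subsection{Histories}

At each step in $(s,s']$, write each gate as $\cU_e=P_e+\cU_e(1-P_e)$. Call the first term \emph{idle} and the second \emph{active}. A \emph{history} is a choice of one term at every occurrence of every gate. Its amplitude is the ordered product of these terms, multiplied on the right by $\Pi_m$. Let $\Gamma$ be the set of endpoints of bonds that are active at least once.

An active term annihilates any operator that is vacant at both its endpoints. By induction on the step, a history with non-zero amplitude has all its active gates in the light cone of $\Lambda_m$, and its set $\Gamma\cup\Lambda_m$ is finite and connected. In particular, all sums over histories are finite.

For sets $A$ and $B$, let $\cA(A,B)$ be the total amplitude of the histories with $\Gamma\cap A=\emptyset$ and $B\subset\Gamma$. Then $\cA(A,\emptyset)=\cW^A(s',s)\Pi_m$. The left side of \eqref{onesite} is therefore $\|\cD_m\cA(A,\{y\})\|$.

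\subsection{Sum over the times of visit}

Put $\delta_u=\epsilon_u+\kappa$.

\begin{lemma}\label{cauchy}
Let $B$ be finite, and let $S\subset B\setminus\Lambda_m$ consist of sites that are congruent modulo $3\ZZ^d$. Suppose that, for some class $j$, the bond of class $j$ at each $u\in S$ joins $u$ to a site of $A$. Then
\begin{equation}\label{cyl}
\|\cD_m\cA(A,B)\|\leq2^{|B|}\prod_{u\in S}(2\delta_u).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $A\cap B=\emptyset$, since otherwise the amplitude vanishes. Removing from $S$ a site with $\delta_u>1/2$ decreases the right side, so we may also assume $\delta_u\leq1/2$ on $S$. By inclusion--exclusion, $\cA(A,B)$ is a signed sum of $2^{|B\setminus S|}$ terms $\cA(A',S)$, with $A\subset A'\subset A\cup(B\setminus S)$. It suffices to bound each $\|\cD_m\cA(A',S)\|$ by $\prod_{u\in S}2\delta_u$.

Consider the product $\cD_m\cW^{A'}(s',s)\Pi_m$. The steps of class $j$ divide the remaining steps into intervals of length less than $n$. At a step of class $j$, the gate at each $u\in S$ is idle and contains the factor $P_u$. The initial projection $\Pi_m$ also contains $P_u$, and $\cD_m$ contains $P_u+\kappa Q_u$. Rearrange each interval $I$ by Lemma~\ref{reorder}. Since $\cV_\pm$ do not act on $S$, the star of $u$ then appears as a block
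\begin{equation}
H_u\,\widetilde\cU_{e_k}\cdots\widetilde\cU_{e_1}P_u=P_{u,I}+Y_{u,I}.
\end{equation}
Here $\widetilde\cU_e$ is $P_e$ if $e$ meets $A'$, and $\cU_e$ otherwise. The factor $H_u$ is $P_u+\kappa Q_u$ if $I$ ends at $s'$, and $P_u$ otherwise. The term $P_{u,I}$ is the contribution in which every gate of the star is idle, and $Y_{u,I}$ collects those in which some gate is active. By \eqref{unital}, $P_{u,I}Y_{u,I}=Y_{u,I}P_{u,I}=0$.

We claim that $\|Y_{u,I}\|\leq\delta_u$. Suppose first that $H_u=P_u$. The gates replaced by $P_e$ cut the block into shorter stars, each with $P_u$ on both sides, which act on disjoint sets of neighbours. Each of them fixes the identity and has norm at most $\epsilon_u$ on traceless operators. Their tensor product has the same two properties, so $\|Y_{u,I}\|\leq\epsilon_u$. The additional term $\kappa Q_u$ in $H_u$ adds at most $\kappa$.

Now replace each block by $P_{u,I}+\lambda_uY_{u,I}$, using the same complex number $\lambda_u$ in every interval. The whole product becomes a polynomial $\sum_{\mathbf k}c_{\mathbf k}\prod_u\lambda_u^{k_u}$ whose coefficients are maps on $\cH$. If $|\lambda_u|\leq1/\delta_u$ for all $u$, each block is an orthogonal direct sum of two contractions. All other factors are contractions too, so the polynomial has norm at most one on this polydisc. Cauchy's estimate gives $\|c_{\mathbf k}\|\leq\prod_u\delta_u^{k_u}$.

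A history has $u\in\Gamma$ exactly when it contributes to a term with $k_u\geq1$. Hence
\begin{equation}
\|\cD_m\cA(A',S)\|=\Big\|\sum_{\text{all }k_u\geq1}c_{\mathbf k}\Big\|\leq\prod_{u\in S}\frac{\delta_u}{1-\delta_u}\leq\prod_{u\in S}2\delta_u .
\end{equation}
\end{proof}

\subsection{Existence of a long contour}

Call distinct sites $u,v$ \emph{$*$-adjacent} if $|u-v|=1$. Call $u$ a \emph{frontier site} if $u\in\Gamma$ and some nearest neighbour of $u$ is not in $\Gamma$.

\begin{lemma}\label{long}
Under the hypotheses of Proposition~\ref{peierls}(i), consider a history that contributes a non-zero amplitude to $\cA(A,\{y\})$. Then $y$ belongs to a $*$-connected set of at least $k$ frontier sites.
\end{lemma}

\begin{proof}
Since $d\geq2$, the complement of $\Gamma\cup\Lambda_m$ has exactly one infinite component. Let $D$ be the complement of that component. Then $D$ is finite, and both $D$ and $\ZZ^d\setminus D$ are connected. Let $\partial D$ be the set of sites of $D$ with a nearest neighbour outside $D$. Every site of $\partial D\setminus\Lambda_m$ is a frontier site. The infinite connected subset of $A$ lies outside $D$, so $y\in\partial D$.

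The set $\partial D$ is $*$-connected. This is standard, and we recall Tim\'ar's argument~\cite{Timar}. Suppose that $\partial D$ splits into two non-empty parts with no $*$-adjacent pair between them. Let $E_1$ and $E_2$ be the sets of bonds leaving $D$ from these parts. An elementary square contains an even number of bonds of $E_1\cup E_2$ and cannot meet both sets, so it contains an even number from $E_1$. Elementary squares generate all cycles modulo two, so the same holds for every closed path. But some closed path leaves $D$ once through $E_1$ and returns once through $E_2$, a contradiction.

By reflecting and relabelling coordinates in this geometric argument, assume $y_1=|y|$. A site of $D$ with the smallest first coordinate lies in $\partial D$, at distance at least $|y|\geq k$ from $y$. Join $y$ to it by a self-avoiding $*$-path in $\partial D$. The first $k$ sites of the path lie within distance $k-1$ of $y$. They are therefore outside $\Lambda_m$, and so are frontier sites.
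\end{proof}

\subsection{Sum over contours}

Amplitudes are not positive, so a union bound over contours is not available. Instead we partition the histories by exploring $\Gamma$.

Begin with a list containing only $y$. To \emph{process} a site $u$ of the list, reveal which of the $5^d$ sites within distance two of $u$ belong to $\Gamma$. This determines whether $u$ and each of its $*$-neighbours is a frontier site. Append the frontier $*$-neighbours that are not yet listed, in lexicographic order. Process the sites in the order of the list, and stop when $k$ have been processed or the list is exhausted. Call the outcome \emph{complete} if $y$ is a frontier site and $k$ sites have been processed.

There are at most $2^{5^dk}$ complete outcomes, and they are mutually exclusive. An outcome $o$ occurs exactly when $\Gamma\cap A_o=\emptyset$ and $B_o\subset\Gamma$, where $A_o$ and $B_o$ are the sites revealed to lie outside and inside $\Gamma$. For a complete outcome, $y\in B_o$ and $|B_o|\leq5^dk$. Its $k$ processed sites belong to $B_o$, lie within distance $k-1$ of $y$, and each has a nearest neighbour in $A_o$.

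For each processed site choose one bond to $A_o$. Sort the sites by the class of that bond and by their residue modulo $3\ZZ^d$, and let $S_o$ be a largest group. Then $|S_o|\geq k/(n3^d)$. None of these sets depends on the gates or on $A,m,s,s'$. Define
\begin{equation}
\Xi(y,k)=\sum_{o\text{ complete}}2^{|B_o|}\prod_{u\in S_o}(2\delta_u).
\end{equation}

Under the hypotheses of part (i), Lemma~\ref{long} gives
\begin{equation}
\cA(A,\{y\})=\sum_{o\text{ complete}}\cA(A\cup A_o,B_o).
\end{equation}
Each $S_o$ is disjoint from $\Lambda_m$ because $k\leq|y|-m$. Applying Lemma~\ref{cauchy} to each term proves (i).

For (ii), distinct sites of $S_o$ share no gate, so their $\epsilon_u$ are independent. By Lemma~\ref{haar}, $\bar\delta=\langle\epsilon_u\rangle+\kappa$ tends to zero as $q\to\infty$. Once $2\bar\delta\leq1$, we obtain $\langle\Xi(y,k)\rangle\leq\eta^k$ with
\begin{equation}
\eta=4^{5^d}(2\bar\delta)^{1/(n3^d)} .
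\end{equation}
This completes the proof of Proposition~\ref{peierls}. \qed

\section{Propagation of vacancy}\label{appvac}

We prove Proposition~\ref{vacancy}. Fix a site $v$ with $\epsilon_v<1$ and a full period $I=(s,s+n]$. By Lemma~\ref{reorder}, $\cW(s+n,s)=\cV_+\cS\cV_-$, where $\cS=\cS_{v,I}$ and the unitaries $\cV_\pm$ commute with $Q_v$. For $X\in\cH$ put $\phi=(1-P_{v,I})\cV_-X$. Splitting $\cS=Q_v\cS+P_v\cS Q_v+P_v\cS P_v$ gives
\begin{equation}
\|\phi\|_2=\|\cS\phi\|_2\leq\|Q_v\cS\phi\|_2+\|Q_v\phi\|_2+\epsilon_v\|\phi\|_2 .
\end{equation}
Since $Q_vP_{v,I}=Q_v\cS P_{v,I}=0$, this becomes
\begin{equation}\label{d1}
(1-\epsilon_v)\|\phi\|_2\leq\|Q_vX\|_2+\|Q_v\cW(s+n,s)X\|_2 .
\end{equation}

Next replace the gate $\cU_{e_i}$ of the star by $\cU_{e_i}(1-P_{e_i})$, and apply the resulting product to $X$. In the original order the norm of the result is $\|(1-P_{e_i})\cW(s+i-1,s)X\|_2$, because all later factors are unitary. In the rearranged order the modified star is a contraction that annihilates the range of $P_{v,I}$. Hence
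\begin{equation}\label{d2}
\|(1-P_{e_i})\cW(s+i-1,s)X\|_2\leq\|\phi\|_2,\qquad1\leq i\leq n .
\end{equation}

Put $\xi_s=\psi_s-\cW_s\psi_{s-1}$ and $E^2=\sum_s\|\xi_s\|_2^2$, which we may assume finite. For $0\leq i\leq n$, the vectors $\psi_{s+i}$ and $\cW(s+i,s)\psi_s$ differ in norm by at most $\sum_{l=1}^n\|\xi_{s+l}\|_2$. Taking $X=\psi_s$ in \eqref{d1} and \eqref{d2} therefore gives
\begin{equation}\label{d3}
\|(1-P_{e_i})\psi_{s+i-1}\|_2\leq\frac{1}{1-\epsilon_v}\Big(\|Q_v\psi_s\|_2+\|Q_v\psi_{s+n}\|_2+2\sum_{l=1}^n\|\xi_{s+l}\|_2\Big).
\end{equation}

Define
\begin{equation}
\nu(v)=E+\min_{0\leq j<n}\Big(\sum_{s\equiv j\ (\mathrm{mod}\ n)}\|Q_v\psi_s\|_2^2\Big)^{1/2}.
\end{equation}
Take the $\ell^2$ norm of \eqref{d3} over $s$ in a minimising residue class. The right side gives at most $2\sqrt n\,\nu(v)/(1-\epsilon_v)$. The projection $1-P_{e_i}$ dominates both $Q_{w_i}$ and $Q_v$. As $i$ runs from $1$ to $n$, the site $w_i$ runs over all neighbours $w$ of $v$, and $s+i-1$ runs over all residue classes. Consequently
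\begin{equation}
\nu(w)\leq\frac{3n}{1-\epsilon_v}\,\nu(v),\qquad
\Big(\sum_s\|Q_v\psi_s\|_2^2\Big)^{1/2}\leq\frac{3n}{1-\epsilon_v}\,\nu(v).
\end{equation}
By hypothesis $\nu(v_0)=E$. Applying the first inequality at $v_0,\dots,v_{k-1}$ and the second at $v_k$ gives \eqref{poincare}. \qed

\end{document}
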